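# Multi-Server Coded Caching without Spare Storage: A Sharp Cache Threshold at Minimum Storage, and the Load Region of Known Topologies within a Factor of 8

Claude

*Autonomous unpublished manuscript*

**Abstract.** The delivery of $N$ files to $K$ cache-equipped users is considered, where each user hears a subset of $P$ storage-limited servers. At *minimum storage*, each user's cache and servers together have exactly the size of the library, and the known scheme uses no multicasting. It is shown that, at minimum storage, a server with capacity $M$ and $q$ users must transmit at least $M(1-(1-1/N)^q)$ files under any scheme. When the caches are large enough, coding across files meets this bound with a placement that does not know the topology. In the random topology model of Mital, Gündüz and Ling, with caches of size $M_U$, the resulting bounds on the average successive and parallel latencies are attained if and only if $(N-M_U)(1-(1-1/N)^K)\le 1$. For $N\ge K$, the gain over the known minimum storage scheme can approach, but never exceed, $e/(e-1)$. A second lower bound is proved for arbitrary heterogeneous networks. It determines the whole region of server loads within a factor of 8, provided that the topology is known at placement and no user's servers have a total capacity above $N$.

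## I. Introduction

Coded caching lets one transmission serve users with different requests [1]. Its basic form assumes a transmitter that holds the whole library. A small-cell base station typically holds only a part of it and reaches only some of the users, and both limitations restrict the multicast messages it can form.

Mital, Gündüz and Ling [2] study this problem with $P$ servers of capacity $M_S$, and $K$ users that have caches of size $M_U$ and connect to $\rho$ random servers each. For $M_S\ge N/\rho$, they combine maximum distance separable (MDS) storage with the scheme of [1]. At the smallest feasible capacity, $M_S=(N-M_U)/\rho$, their users all cache the same data and are served separately, with total load $K(1-M_U/N)$. Their lower bound does not cover this point, and it assumes uncoded caches and no coding across files. They leave heterogeneous topologies and storage as open problems.

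In this work, we first determine how far the minimum storage scheme can be improved. At this point a cache is independent of what the user's servers store, so multicasting may appear impossible. However, one stored sum of packets can supply a different missing packet to each of several users. We arrange these sums so that every demand vector costs as much as a uniformly random one, and prove that no scheme does better. This requires large caches, and for the model of [2] we find the exact cache size from which it is possible. Below that size we give approximations only.

We then allow positive slack and arbitrary server capacities, cache sizes and connections. We prove a lower bound in which each user's slack is counted once, however many servers it hears. For known topologies in which no user hears more than $N$ files of storage, this bound is tight within a factor of 8 for all server loads simultaneously.

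In [3], the authors design delivery schemes for data and parity servers with a prescribed storage layout. Combination networks with MDS-coded relay caches are studied in [4], to which [2] relates its minimum storage scheme. The bounds in [5] and the routing schemes in [6] concern relays fed by a source with the whole library, so their messages are not limited by storage.

Our converse builds on single-server arguments. Decoding the users one after another is used in [7]–[9], and the factor $1-(1-1/N)^q$ arises from random demands in [7], [8]. Unequal caches with one server are treated in [10], and bounds that combine user groups of different sizes appear in [11]. To apply these ideas to overlapping servers, we replace the servers by independent copies. This step draws on the copy technique of [12] and the action of permutations on type classes used in [13]. Randomizing the effective demands through the placement is also familiar from private caching [14].

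***Notations.*** We write $[n]=\{1,\ldots,n\}$, $x^+=\max\{x,0\}$ and $X_{\mathcal A}=(X_a)_{a\in\mathcal A}$. The tuple of all files other than $W_n$ is $W_{-n}$. Throughout,
$$\theta(q)\triangleq 1-(1-1/N)^q .$$

## II. Problem Setting

The library $W=(W_1,\ldots,W_N)$ consists of $N\ge2$ independent uniform files of $F$ bits. Server $p\in[P]$ has capacity $M_p$, and user $k\in[K]$ has a cache of size $C_k\le N$. These quantities are rational and measured in files. User $k$ hears the servers in $\mathcal Z_k$. The users of server $p$ form the set $\mathcal K_p$, and $q_p=|\mathcal K_p|$.

The *slack* of user $k$ is
$$\Delta_k\triangleq C_k+\sum_{p\in\mathcal Z_k}M_p-N ,$$
and $\Delta(\mathcal U)=\sum_{k\in\mathcal U}\Delta_k$. We assume $\Delta_k\ge0$, since otherwise user $k$ cannot decode every file. The network has *minimum storage* if $\Delta_k=0$ for all $k$. More generally, it has *no spare storage* if $\sum_{p\in\mathcal Z_k}M_p\le N$ for all $k$.

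### A. Formal Problem Statement

In the placement phase, server $p$ stores $Y_p=\sigma_p(W)$, of at most $M_pF$ bits, and user $k$ caches $\phi_k(W)$, of at most $C_kF$ bits. Given the demands $\mathbf d\in[N]^K$, server $p$ broadcasts $\psi_p(\mathbf d,Y_p)$, of at most $R_pF$ bits, to $\mathcal K_p$. We call $R_p$ its *load*. User $k$ estimates $W_{d_k}$ from $\mathbf d$, its cache and the messages it hears. All functions may be nonlinear and may mix files. Encoders and decoders may depend on the topology.

**Definition 1.** A vector $\mathbf R=(R_1,\ldots,R_P)$ is *achievable* on a topology if, for every $\epsilon>0$, there are schemes with arbitrarily large $F$, loads at most $R_p+\epsilon$, and error probability at most $\epsilon$ for every user and demand vector. The achievable vectors form the closed set $\mathcal R$.

This definition lets the placement depend on the topology. Lower bounds on $\mathcal R$ therefore also apply to *oblivious* placements, which do not. The successive and parallel latencies are $T_{sd}=\sum_pR_p$ and $T_{pd}=\max_pR_p$.

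In the *uniform model* of [2], $M_p=M_S$, $C_k=M_U<N$, and the sets $\mathcal Z_k$ are independent uniform $\rho$-subsets of $[P]$. Let $\alpha=\rho/P$, and let $\bar T_{sd}$ and $\bar T_{pd}$ be the infima of the expected latencies over schemes with oblivious placement. In this model, minimum storage means $\rho M_S=N-M_U$, and no spare storage means $M_S\le N/\rho$.

## III. Storage and Caching Scheme at Minimum Storage

Let $S_k=N-C_k$ and $S=\max_kS_k$, and assume $S>0$. At minimum storage, $\sum_{p\in\mathcal Z_k}M_p=S_k$.

The scheme is specified by a list $\mathcal F$ of $T$ maps $f:[K]\to[N]$, where repeated entries are treated as distinct. For $f$ drawn uniformly from the list, we require
$$S\cdot\Pr\{n\in\operatorname{im}f\}\le1\qquad\text{for all }n\in[N].\tag{1}$$

### A. Server Storage Placement

For each $f\in\mathcal F$ and $n\in\operatorname{im}f$, take a packet $W_{n,f}$ of $SF/T$ bits from $W_n$. By (1), the packets can be chosen disjoint. Form
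$$Q_f=\bigoplus_{n\in\operatorname{im}f}W_{n,f},$$
and encode $Q_f$ with a sufficiently long MDS code. Server $p$ stores coded symbols of total length $M_pF/T$ for each $f$, which fills its capacity. Different servers store different symbols.

### B. User Cache Placement

User $k$ caches the whole library except the $T$ packets $W_{f(k),f}$, $f\in\mathcal F$. For each $f$, it also caches coded symbols of $Q_f$ of total length $(S-S_k)F/T$, chosen among those held by no server. It thus stores $(N-S)+(S-S_k)=C_k$ files. When the caches have equal sizes, this placement is uncoded.

### C. Delivery Phase

Server $p$ transmits its symbols of $Q_f$ whenever $f(k)=d_k$ for some $k\in\mathcal K_p$.

The missing packets of $W_{d_k}$ at user $k$ are the $W_{d_k,f}$ with $f(k)=d_k$. For each such $f$, the user receives $S_kF/T$ bits of coded symbols and has $(S-S_k)F/T$ more in its cache. It decodes $Q_f$ and removes the other summands, all of which it has cached. Hence one oblivious placement achieves
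$$R_p=M_p\max_{\mathbf d}\Pr\{f(k)=d_k\text{ for some }k\in\mathcal K_p\}\tag{2}$$
on every topology with minimum storage.

If $\mathcal F$ consists of all $N^K$ maps, the values $f(k)$ are independent and uniform. Then (1) reads $S\theta(K)\le1$, and (2) gives
$$R_p=M_p\theta(q_p).\tag{3}$$

**Example 2.** Let $N=K=2$, $P=1$, $M_U=2/3$ and $M_S=4/3$. Split the files $A$ and $B$ into three packets each. The server stores $A_1$, $B_1$, $A_2\oplus B_2$ and $A_3\oplus B_3$. User 1 caches $B_2,A_3$, and user 2 caches $A_2,B_3$.

The demand $(A,B)$ is served by $A_1,B_1,A_2\oplus B_2$, and $(A,A)$ is served by $A_1,A_2\oplus B_2,A_3\oplus B_3$. The other demands are symmetric. The latency is $1$, compared with $4/3$ in [2].

## IV. Lower Bound

This section applies to all networks. A *cluster* $c$ consists of a server $p(c)$ and a nonempty set $\mathcal G_c\subseteq\mathcal K_{p(c)}$. We write $D_c=|\mathcal G_c|$, $M_c=M_{p(c)}$ and $R_c=R_{p(c)}$. A family of clusters is *admissible* if clusters at the same server have disjoint user sets. Given such a family, let $\mathcal U=\bigcup_c\mathcal G_c$, and let $\mathcal C_k$ be the set of clusters containing user $k$.

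**Theorem 3.** *Every $\mathbf R\in\mathcal R$ satisfies*
$$R_c\ge\theta(D_c)\big(M_c-\Delta(\mathcal G_c)\big)\tag{4}$$
*for every cluster, and*
$$\sum_c\left[M_c-\Big(1+\frac N{D_c}\Big)R_c\right]\le\Delta(\mathcal U)\tag{5}$$
*for every admissible family.*

For one server storing the whole library, (4) is a bound of the type in [7], [8]. Adding instances of (4) would count $\Delta_k$ once for each cluster containing $k$, whereas (5) counts it once in total.

### A. Reduction to a System without Caches

A *polymatroid* is a monotone submodular function $h$ on the subsets of a finite set, with $h(\emptyset)=0$. We define $h(a|b)$ and $I_h(a;b|c)$ by the usual formulas for entropy, and say that $b$ *determines* $a$ if $h(a|b)=0$. The chain rules and basic Shannon inequalities hold for $h$.

**Lemma 4.** *Let $\mathbf R\in\mathcal R$, and fix an admissible family. There is a polymatroid on symbols $y_c$, $x_c^{\mathbf d}$ and $w_{k,n}$, where $k\in\mathcal U$, $n\in[N]$ and $\mathbf d\in[N]^K$, such that:*

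- *(a) $y_c$ determines $x_c^{\mathbf d}$, and $h(x_c^{\mathbf d})\le R_c$;*
- *(b) $x^{\mathbf d}_{\mathcal C_k}$ determines $w_{k,d_k}$;*
- *(c) $w_k=(w_{k,1},\ldots,w_{k,N})$ determines $y_{\mathcal C_k}$;*
- *(d) $y=(y_c)_c$ satisfies $h(y)\ge\sum_cM_c-\Delta(\mathcal U)$.*

*Proof.* We give every cluster independent contents and every user its own library, and reconcile the two by permutations.

Fix a scheme as in Definition 1, and put $\eta=\epsilon+1/F$. For a multiple $m$ of $2^{NF}$, let $\mathcal T$ be the set of sequences of $m$ libraries in which every possible library occurs equally often. Take $m$ so large that $\log_2|\mathcal T|\ge(N-\eta)mF$. The functions of the scheme act coordinatewise, and entropies are measured in units of $mF$ bits. Each set $\sigma_p(\mathcal T)$ is a single orbit under permutations of the $m$ coordinates.

Draw $y_c$ uniformly from $\sigma_{p(c)}(\mathcal T)$ and $w_k$ uniformly from $\mathcal T$, all independently. Let $w_{k,n}$ be the sequence of $n$-th files in $w_k$, and let $x_c^{\mathbf d}=\psi_{p(c)}(\mathbf d,y_c)$. Given these variables, for each $k$ and $c\in\mathcal C_k$, independently draw a uniform permutation $\pi_{k,c}$ among those satisfying
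$$\pi_{k,c}(y_c)=\sigma_{p(c)}(w_k).\tag{6}$$
For fixed $w_k$, the solution sets of (6) for the different values of $y_c$ partition the symmetric group into equal parts. Hence the permutations $(\pi_{k,c})_{c\in\mathcal C_k}$ are independent, uniform, and jointly independent of $w_k$.

Let $B_k$ consist of these permutations, the cache $\phi_k(w_k)$, and the contents $\sigma_p(w_k)$ of every $p\in\mathcal Z_k$ that is not the server of a cluster in $\mathcal C_k$. Put $B=(B_k)_{k\in\mathcal U}$.

From $B_k$ and $x^{\mathbf d}_{\mathcal C_k}$, one can compute all the messages that user $k$ would receive for the libraries $w_k$. For $c\in\mathcal C_k$, the message is $\pi_{k,c}(x_c^{\mathbf d})$. Since all libraries occur equally often, the decoder errs in at most $\epsilon m$ coordinates. Specifying these coordinates and their correct values takes at most $m+\epsilon mF$ bits, so
$$H(w_{k,d_k}\mid x^{\mathbf d}_{\mathcal C_k},B_k)\le\eta.\tag{7}$$

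Varying $d_k$ gives $H(w_k|y_{\mathcal C_k},B_k)\le N\eta$. Apart from the permutations, $B_k$ has length at most $N+\Delta_k-\sum_{c\in\mathcal C_k}M_c$. Therefore
$$H(y_{\mathcal C_k}|B_k)\ge H(w_k|B_k)-N\eta\ge\sum_{c\in\mathcal C_k}M_c-\Delta_k-(N+1)\eta .$$

Given $y$, the $B_k$ are independent, and the law of $B_k$ depends only on $y_{\mathcal C_k}$. Thus $I(y;B)\le\sum_kI(y_{\mathcal C_k};B_k)$. Using the independence of the $y_c$,
$$
\begin{aligned}
H(y|B)&\ge\sum_cH(y_c)+\sum_cD_c\big(M_c-H(y_c)\big)-\Delta(\mathcal U)-K(N+1)\eta\\
&\ge\sum_cM_c-\Delta(\mathcal U)-K(N+1)\eta ,
\end{aligned}\tag{8}
$$
because $H(y_c)\le M_c$ and $D_c\ge1$.

Let $\eta\to0$. The finitely many values of $H(\cdot|B)$ on the listed symbols are bounded, so they converge along a subsequence to a polymatroid $h$. Property (a) holds by construction. Properties (b), (c) and (d) follow from (7), (6) and (8), respectively. ∎

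### B. Proof of Theorem 3

Let $\mathbf d$ be uniform on $[N]^K$, and let $\mathbb E$ denote the average over $\mathbf d$. Put $\xi_k=w_{k,d_k}$ and $\xi=\xi_{\mathcal U}$. By (a) and (b), $y$ determines $\xi$. If the choice of a set of symbols $Z$ does not depend on $d_k$, then subadditivity and (c) give
$$\mathbb E\,h(\xi_k|Z)=\frac1N\,\mathbb E\sum_nh(w_{k,n}|Z)\ge\frac1N\,\mathbb E\,h(w_k|Z)\ge\frac1N\,\mathbb E\,h(y_{\mathcal C_k}|Z).\tag{9}$$

For (4), apply Lemma 4 to a single cluster, and number its users $1,\ldots,D$ in any order. Let $u_i=\mathbb E\,h(y|\xi_1,\ldots,\xi_i)$. By (9),
$$u_{i-1}-u_i=\mathbb E\,h(\xi_i|\xi_{<i})\ge u_{i-1}/N .$$
Consequently,
$$R_c\ge\mathbb E\,h(x_c^{\mathbf d})\ge\mathbb E\,h(\xi)=u_0-u_D\ge\theta(D)\,h(y),\tag{10}$$
and (d) gives (4).

For (5), number the clusters so that $D_1\ge D_2\ge\cdots$. Define
$$v_c=\mathbb E\,h(y_c|y_{<c},\xi),\qquad g_c=h(y_c|y_{<c})-v_c .$$
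For every $i$, the chain rule and properties (a) and (b) give
$$\sum_{c\ge i}g_c=\mathbb E\,h(\xi|y_{<i})\le\sum_{c\ge i}R_c .\tag{11}$$
Expanding the middle term over the users and applying (9),
$$\sum_{c\ge i}g_c\ge\frac1N\sum_{k\in\mathcal U}\mathbb E\,h(y_{\mathcal C_k}|y_{<i},\xi_{<k})\ge\frac1N\sum_{k\in\mathcal U}\ \sum_{c\in\mathcal C_k,\,c\ge i}v_c=\frac1N\sum_{c\ge i}D_cv_c .\tag{12}$$
The second inequality uses the chain rule and additional conditioning.

A nonnegative nondecreasing sequence is a nonnegative combination of the indicators of the sets $\{c\ge i\}$. We may therefore combine the inequalities (12) so that cluster $c$ has weight $N/D_c$, and the inequalities (11) so that it has weight $1+N/D_c$. This yields
$$h(y)=\sum_c(g_c+v_c)\le\sum_c\Big(1+\frac N{D_c}\Big)g_c\le\sum_c\Big(1+\frac N{D_c}\Big)R_c .$$
Together with (d), this proves (5). ∎

## V. Successive and Parallel Transmissions at Minimum Storage

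Taking $\mathcal G_c=\mathcal K_p$ in (4) and comparing with (3) gives the following result.

**Theorem 5.** *At minimum storage, every achievable vector satisfies $R_p\ge M_p\theta(q_p)$ for all $p$. If $(N-C_k)\theta(K)\le1$ for all $k$, then*
$$\mathcal R=\{\mathbf R:\ R_p\ge M_p\theta(q_p)\text{ for all }p\},$$
*and one oblivious placement attains these loads on all minimum storage topologies.*

Under this cache condition, knowledge of the topology or of its distribution is of no use at placement. Suppose, for example, that users connect independently, that user $k$ hears server $p$ with probability $\alpha_{kp}$, and that every possible topology has minimum storage. The optimal average successive latency is then $\sum_pM_p\big[1-\prod_k(1-\alpha_{kp}/N)\big]$.

### A. The Cache Threshold

We next show that the cache condition is necessary when all users share their servers.

**Lemma 6.** *Let all $K$ users hear the same servers, of total capacity $S$, and let $C_k=N-S$. If an achievable vector has total load $S\theta(K)$ on these servers, then $S\theta(K)\le1$.*

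*Proof.* Let $W^0$ be the library, $Y$ the joint contents of these servers, and $X^{\mathbf d}$ their joint message. Draw $W^1,\ldots,W^K$ so that $W^0,W^1,\ldots,W^K$ are independent and identically distributed given $Y$. Put
$$V_k=\phi_k(W^k),\qquad V=(V_1,\ldots,V_K),\qquad V_k'=\phi_k(W^0).$$
Let $h$ be a subsequential limit of the joint entropies of these variables and the individual files, divided by $F$, as $F\to\infty$ and $\epsilon\to0$.

By Fano's inequality, $(X^{\mathbf d},V_k)$ determines $W^k_{d_k}$, and $(X^{\mathbf d},V'_k)$ determines $W^0_{d_k}$. Hence
$$N\le h(Y,V_k)\le h(Y)+h(V_k)\le N .$$
It follows that $h(Y)=S$ and $I_h(Y;V_k)=0$, and likewise $I_h(Y;V_k')=0$. Conditional independence given $Y$ implies $I_h(Y;V)=0$ and $I_h(V_k';Y,V)=0$. Since $(Y,V)$ determines $W^1,\ldots,W^K$,
$$I_h(V_k';Y,V,W^1,\ldots,W^K)=0.\tag{13}$$

Write $\xi_k=W^k_{d_k}$ and $\xi=\xi_{[K]}$. The derivation of (10) applies to $h(\cdot|V)$, with $y=Y$ and $w_k=W^k$, for every order of the users. Both ends of (10) equal $S\theta(K)$, so every inequality used there is tight, for every demand vector. This has two consequences.

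- (E1) For every $\mathbf d$, $h(\xi|V)=S\theta(K)$, and $(\xi,V)$ determines $X^{\mathbf d}$.
- (E2) For every $\mathbf d$, $\mathcal A\subseteq[K]$, $j\notin\mathcal A$ and $n$, we have $I_h(W^j_n;W^j_{-n}\mid\xi_{\mathcal A},V)=0$.

The second follows from equality in the subadditivity step of (9), for an order in which $\mathcal A$ is the set of users preceding $j$.

We claim that, for all $k$ and $n$,
$$(W^k_n,V,V_k')\text{ determines }W^0_n.\tag{14}$$
Call a set $\mathcal A\ni k$ *sufficient* if $(\xi_{\mathcal A},V,V_k')$ determines $W_n^0$ for every $\mathbf d$ with $d_k=n$. By (E1), $[K]$ is sufficient.

Let $\mathcal A$ be sufficient and $j\in\mathcal A\setminus\{k\}$. Fix such a $\mathbf d$, and put $Z=(\xi_{\mathcal A\setminus\{j\}},V,V_k')$. Changing $d_j$ to $1$ and to $2$ shows that both $(W^j_1,Z)$ and $(W^j_2,Z)$ determine $W_n^0$. Hence
$$h(W_n^0|Z)\le I_h(W_1^j;W_2^j|Z)=0$$
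by (E2) and (13). Thus $\mathcal A\setminus\{j\}$ is sufficient. Removing the users other than $k$ one at a time proves (14).

Finally, take $\mathbf d=(n,\ldots,n)$. Applying (14) to the files other than $n$, and then (13) and (E2),
$$I_h(\xi_k;W^0_{-n}\mid\xi_{<k},V)\le I_h(W^k_n;W^k_{-n},V'_k\mid\xi_{<k},V)=0 .$$
Summing over $k$ gives $I_h(\xi;W^0_{-n}|V)=0$. As $(W^0,V)$ determines $\xi$,
$$S\theta(K)=h(\xi|V)=h(\xi|V,W^0_{-n})\le h(W^0_n)=1 .\qquad∎$$

**Theorem 7.** *In the uniform model with $M_S=(N-M_U)/\rho$,*
$$\bar T_{sd}\ge\frac{N-M_U}{\alpha}\left[1-\Big(1-\frac\alpha N\Big)^K\right],\qquad \bar T_{pd}\ge\frac{N-M_U}{\rho}\,\mathbb E\Big[\theta\big(\max_pq_p\big)\Big],$$
*where the expectation is over the topology. Each bound holds with equality if and only if*
$$M_U\ge N-\frac1{\theta(K)}.\tag{15}$$

*Proof.* Each $q_p$ is binomial with parameters $(K,\alpha)$, so $\mathbb E\,\theta(q_p)=1-(1-\alpha/N)^K$. Theorem 5 gives both bounds, and equality under (15).

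Suppose that (15) fails. With positive probability, all users choose the same $\rho$ servers. Since $\mathcal R$ is closed, the minimum total load of these servers is attained. By Theorem 5 and Lemma 6, it is strictly larger than $\rho M_S\theta(K)$. Both latencies therefore exceed their lower bounds by a positive amount on this topology, and so do their averages. ∎

### B. Smaller Caches

Other lists $\mathcal F$ approximate the optimal loads below the threshold.

**Corollary 8.** *At minimum storage, an oblivious placement achieves $R_p\le\kappa M_p\theta(q_p)$ for all $p$ with $\kappa=e/(e-1)$. If $C_k\ge(1-1/j)N$ for all $k$ and some integer $2\le j\le N$, one may take $\kappa=j\ln\frac j{j-1}$.*

*Proof.* The list of the $N$ constant maps satisfies (1) and gives $R_p=M_p\min\{q_p,N\}/N$. The first claim follows from $\theta(q)\ge1-e^{-q/N}\ge(1-1/e)\min\{q/N,1\}$.

For the second, list all maps $f:[K]\to\mathcal J$ for each $j$-subset $\mathcal J$ of $[N]$. Then $\Pr\{n\in\operatorname{im}f\}\le j/N$, so (1) holds. The number $X$ of users $k\in\mathcal K_p$ with $d_k\in\mathcal J$ has mean $jq_p/N$. By Jensen's inequality, the probability in (2) is
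$$1-\mathbb E(1-1/j)^X\le1-e^{-\kappa q_p/N}\le\kappa\big(1-e^{-q_p/N}\big)\le\kappa\,\theta(q_p),\tag{16}$$
where the middle inequality uses $\kappa\ge1$. ∎

In the uniform model with $N\ge K$, the constant maps give the minimum storage scheme of [2]. No scheme can therefore improve its latencies by more than a factor $e/(e-1)$, at any cache size. By Theorem 7, this factor is approached when $\rho=P$, $N=K\to\infty$ and (15) holds.

## VI. Heterogeneous Networks with Positive Slack

We now assume that the topology is known at placement. Let $\mathcal O$ be the polyhedron of nonnegative vectors that satisfy (5) for every admissible family.

**Theorem 9.** *Consider any network with no spare storage and a topology known at placement. Then $\mathcal R\subseteq\mathcal O$, and $8\mathbf R\in\mathcal R$ for every $\mathbf R\in\mathcal O$.*

The proof uses the decentralized scheme of [15]. With one server, any number of users and files, and caches holding a fraction $\mu\in(0,1]$ of each file, that scheme achieves a load of at most $(1-\mu)/\mu$ file lengths.

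*Proof.* The inclusion is Theorem 3. Fix $\mathbf R\in\mathcal O$. A server with $R_p\ge M_p/8$ will transmit everything it stores. Call the other servers *active*, and define for each of them
$$r_p=\frac{R_p}{M_p}<\frac18,\qquad L_p=Nr_p,\qquad D_p=\max\{1,\lceil2L_p\rceil\},$$
$$\mu_p=\frac{1-r_p-L_p/D_p}{D_p}\in(0,1],\qquad a_p=\mu_pM_p .$$

*Allocation of the slack.* For $\mathcal U\subseteq[K]$, put $q_p(\mathcal U)=|\mathcal K_p\cap\mathcal U|$. At each active server, form $\lfloor q_p(\mathcal U)/D_p\rfloor$ disjoint clusters of $D_p$ users from $\mathcal U$. Each contributes $D_pa_p$ to the left side of (5), so
$$\sum_{p\text{ active}}a_p\big(q_p(\mathcal U)-D_p+1\big)^+\le\Delta(\mathcal U).\tag{17}$$

Let $b_p=(q_p-D_p+1)^+$, and consider a flow network with the following arcs:

- from the source to each active server $p$, with capacity $a_pb_p$;
- from $p$ to each $k\in\mathcal K_p$, with capacity $a_p$;
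- from each user $k$ to the sink, with capacity $\Delta_k$.

A cut whose source side contains exactly the users in $\mathcal U$ has capacity at least
$$\Delta(\mathcal U)+\sum_pa_p\min\{b_p,\ q_p-q_p(\mathcal U)\}.$$
The minimum is at least $b_p-(q_p(\mathcal U)-D_p+1)^+$. By (17), the cut has capacity at least $\sum_pa_pb_p$, so a maximum flow saturates the source arcs.

Write the flow from $p$ to $k$ as $a_pz_{kp}$. Then $z_{kp}\in[0,1]$ and
$$\sum_pa_pz_{kp}\le\Delta_k,\qquad\sum_{k\in\mathcal K_p}(1-z_{kp})\le D_p-1 .\tag{18}$$

*Placement.* Encode each file separately with a long MDS code. Server $p$ stores its own share of $M_pF/N$ coded bits of each file. User $k$ caches a further $(1-\sum_{p\in\mathcal Z_k}M_p/N)F$ coded bits of each file, held by no server. This amount is nonnegative because there is no spare storage. The user has $\Delta_k$ files of cache left, and it can decode its request once it has the corresponding shares of all its servers.

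At each active server $p$, divide every share into pieces indexed by $\mathcal A\subseteq\mathcal K_p$, of relative sizes
$$\prod_{k\in\mathcal A}z_{kp}\prod_{k\in\mathcal K_p\setminus\mathcal A}(1-z_{kp}).$$
On the pieces indexed by $\mathcal A$, the users in $\mathcal A$ apply the placement of [15] with fraction $\mu_p$. This takes $a_pz_{kp}$ files from the cache of user $k$, so all caches suffice by (18). Irrational values of $z_{kp}$ and $\mu_p$ can be rounded down at an arbitrarily small cost in load.

*Delivery.* On the pieces indexed by $\mathcal A$, the users in $\mathcal A$ are served as in [15], and the other users are served separately. Dropping the index $p$, the load in units of $M_p/N$ is at most
$$L'=\frac{1-\mu}\mu+D-1=D-2+\frac{D^2}{(1-r)D-L}.$$
It remains to show that $L'\le8L$.

If $D=1$, then $L\le1/2$ and $r\le\min\{L,1/8\}$. Hence $L'=(r+L)/(1-r-L)\le16L/3$.

If $D\ge2$, then $(D-1)/2\le L\le D/2$, and
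$$L'-8L\le D-2+\frac{D^2}{7D/8-L}-8L .$$
The right side is convex in $L$ on this interval. Its values at the endpoints are $(8-6D-D^2)/(3D+4)$ and $-D/3-2$, both negative. Thus every server has load at most $8R_p$. ∎

Minimizing $\sum_pR_p$ or $\max_pR_p$ over $\mathcal O$ therefore gives the corresponding optimal latency within a factor of 8. The scheme encodes each file separately, and each user decodes each server's share separately. Under the assumptions of Theorem 9, coding across files and aligning interference across servers can gain at most this factor.

**Remark 10.** The storage assumption cannot be dropped. Let $K$ users without caches hear the same two servers, each of capacity $N$, so that $\Delta_k=N$. For $\mathbf R=(1,1)$, each cluster contributes at most $ND_c/2$ to (5), and $\sum_cD_c\le2|\mathcal U|$. Hence $\mathbf R\in\mathcal O$, although the total load must be at least $\min\{K,N\}$. The alignment example in [2] also has spare storage.

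## VII. Results and Discussions

Consider the parameters $P=7$ and $N=K=5$ used in [2], at minimum storage. The threshold (15) is approximately $M_U=3.513$. From this cache size on, the ratio of the optimal average successive latency to that of [2] is as follows.

| $\rho$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Ratio | 0.944 | 0.892 | 0.843 | 0.796 | 0.752 | 0.711 | 0.672 |

The gain grows with connectivity, because more users can share each stored sum. For large $N=K$, the threshold is close to the whole library, but much of the gain appears earlier. With $\rho=P$ and $M_U=N/2$, the first inequality in (16) gives a reduction of at least $25\%$. With $M_U=0.9N$ and $N\ge10$, Corollary 8 is within $5.4\%$ of the optimum on every topology.

With positive slack and a known topology, the allocation of the slack can matter much more. Let one server be heard by all users, give each user $\rho-1$ private servers, and take $M_S=N/\rho$ and $0<M_U\le N/\rho$. Spending all the slack on the shared server gives $T_{pd}\le N/(\rho^2M_U)$. The scheme of [2] has $T_{pd}\to(N-M_U)/(\rho M_U)$ as $K\to\infty$ with $M_U/N$ fixed. For small caches, this is about $\rho$ times larger.

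## VIII. Conclusions and Future Work

We have shown that multicasting is possible at minimum storage, and have found the exact load region there for large caches. For uniformly random topologies, the cache threshold for this solution is sharp among all schemes. For known heterogeneous topologies without spare storage, we have determined the load region within a factor of 8.

The exact minimum storage latency below the threshold is not determined here. Our optimal scheme uses $N^K$ sums, and it would be useful to know how far this number can be reduced. Networks with spare storage, which include the fractional repetition example of [2], require lower bounds beyond (5).
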